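\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of exactness for the Virtual Brownian Tree\\ with L\'evy areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High order adaptive solvers for Stochastic Differential Equations (SDEs) need Brownian increments together with their time integrals. The Virtual Brownian Tree of Jelin\v{c}i\v{c}, Foster and Kidger produces these from one random seed. Their main theorem states that the output has exactly the Brownian law whenever consecutive query times are separated by a vertex of the tree.

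We give a short proof of this theorem, for the same algorithm and in all three of its modes. We build the random inputs of the tree from a Brownian motion, as Wiener integrals of piecewise polynomials. Integrands at different nodes are orthogonal, so the inputs are independent. Given these inputs, the algorithm returns the increments and L\'evy areas of that same Brownian motion. The proof needs no Markov property, no conditioning and no earlier result on L\'evy areas.
\end{abstract}

\section{Introduction}

In this paper, we give a short proof that the Virtual Brownian Tree (VBT) samples a Brownian motion $W$ and its L\'evy areas $H$ and $K$ (see Definition~\ref{def:areas}) from the correct joint distribution.

The VBT was introduced by Li et al.~\cite{Li20}, building on the Brownian tree of Gaines and Lyons~\cite{GL97}. It lets an SDE solver revisit a Brownian path without storing it. Jelin\v{c}i\v{c}, Foster and Kidger~\cite{JFK24} added the areas $H$ and $K$ needed by high order solvers, along with an interpolation rule for non-dyadic times, and proved that the resulting algorithm is exact \cite[Theorem 4.2]{JFK24}.

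Their proof, the only one we know of, has a local and a global part. The local part finds the conditional law of $(W,H,K)$ on a subinterval. It imports the cubic approximation of Brownian motion from \cite{FLO20} and integrates it to obtain the conditional means. A separate integration gives Chen's relation for $K$, while the $(W,H)$ case and the independence of $W,H,K$ come from \cite{Fos20}. The global part writes an SDE for the areas, deduces a Markov property, and conditions on the values at the vertices of the tree.

We instead start from a Brownian motion and ask which random inputs would make the algorithm reproduce it. The local part is then replaced by one triangular matrix, which records how three polynomials change under $x\mapsto\lambda x$. This matrix gives Chen's relation, and its rescaled transpose gives the interpolation rule. The global part is replaced by the orthogonality argument familiar from Haar functions. Dyadic and non-dyadic times are handled together, as are the three modes $W$, $(W,H)$ and $(W,H,K)$.

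\subsection{Structure of this paper}

Section~\ref{sec:back} reviews earlier work and states the algorithm. Section~\ref{sec:local} treats a single interval, and Section~\ref{sec:main} proves the theorem. Appendix~\ref{app} completes the proof with the arithmetic that checks the constants in the algorithm.

\section{Related Work and Theoretical Background}\label{sec:back}

\paragraph{L\'evy areas} Let $W$ be a standard Brownian motion and write $W_{s,u}=W_u-W_s$.

\begin{definition}[Space-time and space-time-time L\'evy areas]\label{def:areas}
For $s<u$, let $b(x)=W_{s,\,s+(u-s)x}-xW_{s,u}$ be the Brownian bridge on $[s,u]$, parametrised by $x\in[0,1]$. Set
\[
H_{s,u}=\int_0^1 b(x)\,dx,\qquad K_{s,u}=\int_0^1 b(x)\big(\tfrac12-x\big)\,dx .
\]
For a \emph{mode} $n\in\{1,2,3\}$, let $Y_{s,u}$ be the column formed by the first $n$ of $W_{s,u},H_{s,u},K_{s,u}$, and let $Y_{s,s}=0$.
\end{definition}

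\paragraph{Wiener integrals} Besides Brownian scaling, we use only the following textbook facts. For deterministic $f\in L^2$, the integrals $\int f\,dW$ are centred and jointly Gaussian, with $\E[\int f\,dW\int g\,dW]=\int fg$. Integration by parts holds for polynomial integrands. Jointly Gaussian vectors that are pairwise uncorrelated are mutually independent.

\paragraph{Polynomial expansions} The link between time integrals of Brownian motion and orthogonal polynomials was developed by Foster, Lyons and Oberhauser~\cite{FLO20} and by Habermann~\cite{Hab21}. McCallum et al.~\cite{McC26} give Chen relations for Wiener integrals of Legendre polynomials of every degree. Lemmas~\ref{lem:kernel} and~\ref{lem:chen} below are therefore known, and we include their short proofs.

\paragraph{L\'evy's construction} Ciesielski~\cite{Cie61} expressed L\'evy's midpoint construction through Haar functions. Alpert~\cite{Alp93} generalised these to piecewise polynomials with several vanishing moments, and Grebenkov, Beliaev and Jones~\cite{GBJ15} expand Brownian motion in that basis. The closest general framework is that of Taillefumier and Touboul~\cite{TT10}. They use bridge laws to expand Gauss--Markov processes, including iterated integrals of Brownian motion, along nested partitions, and they also study the map from a path back to its coefficients.

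Our orthogonality argument is borrowed from this line of work, although we invoke none of its theorems. What we add is a direct identification of the inputs of the VBT, including those at non-dyadic times, with coefficients of this kind.

\subsection{The Virtual Brownian Tree}\label{sec:vbt}

Fix an interval $[t_0,t_1]$ and a tolerance $\varepsilon=(t_1-t_0)2^{-L}$. The algorithm of \cite{JFK24} treats the $d$ coordinates of the Brownian motion independently. It maps $[t_0,t_1]$ affinely onto $[0,1]$ and multiplies its result by $\sqrt{t_1-t_0}$. We therefore describe it for $d=1$ on $[0,1]$.

The \emph{nodes} are the dyadic subintervals of $[0,1]$ of length at least $2^{-L}$. The shortest are \emph{leaves} and the others are \emph{internal}. The seed determines an initial vector $y_{0,1}$ and, for each node, some Gaussian variables which are the same for every query. As in \cite{JFK24}, the random number generator is idealised: these draws are exactly Gaussian, and the initial vector and the draws of the different nodes are independent. Define
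\[
D=\diag\big(1,\tfrac1{12},\tfrac1{720}\big),\qquad
M_\lambda=\begin{pmatrix}
\lambda&6\lambda\mu&60\lambda\mu(\mu-\lambda)\\
0&\lambda^2&30\lambda^2\mu\\
0&0&\lambda^3
\end{pmatrix},\qquad \mu=1-\lambda .
\]
In mode $n$, explicitly displayed vectors and matrices are truncated to their first $n$ rows and columns before use. A query at time $r$ is answered as follows.
\begin{enumerate}
\item Start at the node $[0,1]$ with $y_{0,0}=0$ and $y_{0,1}\sim\N(0,D)$.
\item At an internal node $[s,u]$ with midpoint $t$, split $y_{s,u}$ into $y_{s,t}$ and $y_{t,u}$ by the midpoint rule. Concatenate $y_{0,s}$ and $y_{s,t}$ to get $y_{0,t}$. Move to $[s,t]$ if $r\le t$ and to $[t,u]$ otherwise, and repeat.
\item At a leaf $[s,u]$, obtain $y_{s,r}$ by the interpolation rule. Return the concatenation $y_r$ of $y_{0,s}$ and $y_{s,r}$, with $y_0=0$.
\end{enumerate}

Here and below, when $[s,u]$ is cut at a point $t$ we write
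\[
h=u-s,\qquad \lambda=(t-s)/h,\qquad \mu=1-\lambda .
\]
In the following rules, $(W,H,K)$, $(W',H',K')$ and $(W'',H'',K'')$ denote the vectors attached to $[s,u]$, $[s,t]$ and $[t,u]$. The rules are those of \cite[equations (1), (2) and results 3.3--3.7]{JFK24} in this notation.\footnote{We follow those statements where the pseudocode of \cite{JFK24} has evident misprints, such as $2^{l}$ for $2^{-l}$ in Algorithm 3 and $(u-r)^3$ for $(u-s)^3$ in one denominator of Algorithm 5. For $n=2$, our $Z_2$ is their $N/2$.}

\paragraph{Concatenation} With $B=\mu W'-\lambda W''$, use the first $n$ of
\begin{equation}\label{eq:concat}
\begin{gathered}
W=W'+W'',\qquad H=\lambda H'+\mu H''+\tfrac12B,\\
K=\lambda^2K'+\mu^2K''+\tfrac{\lambda\mu}2(H'-H'')+\tfrac{\mu-\lambda}{12}B .
\end{gathered}
\end{equation}

\paragraph{Midpoint rule} The left half (upper signs) and right half (lower signs) receive
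\begin{equation}\label{eq:mid}
\Big(\tfrac12W\pm\big(\tfrac32H+Z_1\big),\quad
\tfrac14H-\tfrac12Z_1\pm\big(\tfrac{15}4K+Z_2\big),\quad
\tfrac18K-\tfrac12Z_2\pm Z_3\Big),
\end{equation}
where areas absent from the mode are read as $0$. The variables $Z_1,\dots,Z_n$ are independent centred Gaussians. Their variances are $\frac h4$ for $n=1$, $(\frac h{16},\frac h{48})$ for $n=2$, and $(\frac h{16},\frac h{768},\frac h{2880})$ for $n=3$.

\paragraph{Interpolation rule} Set $y_{s,t}=M_\lambda y_{s,u}+\xi$. With independent $X_1,X_2\sim\N(0,1)$ and $\delta=\sqrt{\lambda^3+\mu^3}$,
\begin{equation}\label{eq:int12}
\xi=\sqrt{h\lambda\mu}\,X_1\quad(n=1),\qquad
\xi=\sqrt{h\lambda\mu}\,\Big(\delta X_1,\ \frac{\mu X_2}{\sqrt{12}\,\delta}-\frac{\lambda^2X_1}{2\delta}\Big)\quad(n=2).
\end{equation}
For $n=3$, take $\xi\sim\N(0,hC)$, where $C$ is symmetric with
\begin{equation}\label{eq:int3}
\begin{aligned}
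C_{11}&=\lambda\mu\big((\mu-\lambda)^4+4\lambda^2\mu^2\big),&
C_{13}&=\tfrac1{12}\lambda^4\mu(\lambda-\mu),\\
C_{12}&=-\tfrac12\lambda^3\mu(\lambda^2-3\lambda\mu+6\mu^2),&
C_{23}&=-\tfrac1{24}\lambda^5\mu,\\
C_{22}&=\tfrac{\lambda}{12}\big(1-\lambda^3(\lambda^2+2\lambda\mu+16\mu^2)\big),\quad&
C_{33}&=\tfrac{\lambda}{720}(1-\lambda^5).
\end{aligned}
\end{equation}

\section{Brownian motion and L\'evy area on one interval}\label{sec:local}

\subsection{L\'evy areas as Wiener integrals}

Let $p=(p_0,p_1,p_2)^T$, where
\[
p_0(x)=1,\qquad p_1(x)=\tfrac12-x,\qquad p_2(x)=\tfrac12p_1(x)^2-\tfrac1{24}.
\]
On $[0,1]$, odd powers of $p_1$ integrate to $0$, while $\int p_1^2=\frac1{12}$ and $\int p_1^4=\frac1{80}$. Hence $\int_0^1pp^T=D$. Define $p_{s,u}(r)=p\big(\frac{r-s}{u-s}\big)$ for $s<r<u$, and $p_{s,u}(r)=0$ otherwise.

\begin{lemma}[Polynomial integrands]\label{lem:kernel}
We have $Y_{s,u}=\int p_{s,u}\,dW$. In particular, $Y_{s,u}\sim\N(0,(u-s)D)$.
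\end{lemma}

\begin{proof}
The first entry is clear. For $k=1,2$ we have $p_k'=-p_{k-1}$ and $\int_0^1p_k=0$. Since $b(0)=b(1)=0$, integration by parts gives
\[
\int_0^1b\,p_{k-1}\,dx=\int_0^1p_k\,db=\int_s^up_k\Big(\frac{r-s}{u-s}\Big)\,dW_r .
\]
The left side is $H_{s,u}$ for $k=1$ and $K_{s,u}$ for $k=2$.
\end{proof}

\subsection{Chen's relation}

From $p_1(\lambda x)=\frac\mu2+\lambda p_1(x)$ and its square, and from $p_1(1-x)=-p_1(x)$, we get
\begin{equation}\label{eq:dilate}
p(\lambda x)=A_\lambda p(x),\qquad p(1-x)=Jp(x),
\end{equation}
where
\[
A_\lambda=\begin{pmatrix}
1&0&0\\
\mu/2&\lambda&0\\
\mu(\mu-\lambda)/12&\lambda\mu/2&\lambda^2
\end{pmatrix},\qquad J=\diag(1,-1,1).
\]
These identities hold in every mode because both matrices are lower triangular.

\begin{lemma}[Chen's relation]\label{lem:chen}
For $s<u$ and $t\in[s,u]$,
\begin{equation}\label{eq:chen}
Y_{s,u}=A_\lambda Y_{s,t}+JA_\mu J\,Y_{t,u}.
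\end{equation}
Read row by row, this is the concatenation rule \eqref{eq:concat}.
\end{lemma}

\begin{proof}
By \eqref{eq:dilate}, $p(\lambda x)=A_\lambda p(x)$ and $p(\lambda+\mu x)=Jp(\mu(1-x))=JA_\mu Jp(x)$. Thus $p_{s,u}=A_\lambda p_{s,t}+JA_\mu Jp_{t,u}$ except at the point $t$. Integrate against $dW$.
\end{proof}

\subsection{Cutting an interval}

The interpolation matrix is a rescaled transpose of $A_\lambda$:
\begin{equation}\label{eq:transpose}
M_\lambda D=\begin{pmatrix}
\lambda&\lambda\mu/2&\lambda\mu(\mu-\lambda)/12\\
0&\lambda^2/12&\lambda^2\mu/24\\
0&0&\lambda^3/720
\end{pmatrix}=\lambda DA_\lambda^T .
\end{equation}
This holds in every mode because $D$ is diagonal. Using the $n\times n$ matrices, put
\[
\Sigma_\lambda=\lambda D-M_\lambda DM_\lambda^T .
\]

\begin{lemma}[The residual of a cut]\label{lem:res}
For $s<t<u$, the \emph{residual} $R=Y_{s,t}-M_\lambda Y_{s,u}$ has law $\N(0,h\Sigma_\lambda)$. It is uncorrelated with $\int f\,dW$ whenever $f\in L^2$ agrees on $(s,u)$ with a polynomial of degree less than $n$.
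\end{lemma}

\begin{proof}
The vectors $Y_{s,t}$ and $Y_{t,u}$ are uncorrelated, since their integrands live on disjoint intervals. So \eqref{eq:chen} and \eqref{eq:transpose} give
\[
\E[RY_{s,u}^T]=\lambda hDA_\lambda^T-hM_\lambda D=0 .
\]
Taking covariances in $Y_{s,t}=M_\lambda Y_{s,u}+R$ now gives $\Cov(R)=h\Sigma_\lambda$. For $f$ as stated, $\int_s^uf\,dW$ is a linear combination of the entries of $Y_{s,u}$, so it is uncorrelated with $R$. So is the rest of $\int f\,dW$, because the integrand $p_{s,t}-M_\lambda p_{s,u}$ of $R$ vanishes outside $(s,u)$.
\end{proof}

The noise that the algorithm adds at a cut has the same law as this residual.

\begin{lemma}[Common form of the update rules]\label{lem:rules}
In every mode, the midpoint and interpolation rules both set
\[
y_{s,t}=M_\lambda y_{s,u}+\xi,\qquad \xi\sim\N(0,h\Sigma_\lambda),
\]
where $\xi$ is formed from the draws of the node $[s,u]$. The midpoint rule takes $y_{t,u}$ to be the unique solution of \eqref{eq:concat}.
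\end{lemma}

The proof is a direct substitution, carried out in Appendix~\ref{app}.

\section{Matching the true distribution}\label{sec:main}

We can now prove \cite[Theorem 4.2]{JFK24}. As in the specification of the algorithm there, increments and areas are measured from $t_0$.

\begin{theorem}[Exactness of the Virtual Brownian Tree]\label{thm:main}
Fix a mode $n\in\{1,2,3\}$, a dimension $d$, a depth $L$ and times $0\le t_0<t_1$. Let $y$ be the output of the VBT with tolerance $\varepsilon=(t_1-t_0)2^{-L}$, and let $V=\{t_0+k\varepsilon:k=0,\dots,2^L\}$ be its set of vertices. If $r_1\le\dots\le r_N$ lie in $[t_0,t_1]$ and each $[r_i,r_{i+1}]$ meets $V$, then
\[
(y_{r_1},\dots,y_{r_N})\overset{d}{=}(Y_{t_0,r_1},\dots,Y_{t_0,r_N}).
\]
\end{theorem}

\begin{proof}
By independence of the coordinates and Brownian scaling, we may take $d=1$ and $[t_0,t_1]=[0,1]$.

By hypothesis, the interior of a leaf contains at most one query time. Cut each leaf at that time if there is one, and cut each internal node at its midpoint. Let $\T$ be the set of nodes that have been cut. A query at an endpoint of a leaf $[s,u]$ uses no noise from that leaf: interpolation returns $0$ or $y_{s,u}$, since $M_0=0$, $M_1$ is the identity and $\Sigma_0=\Sigma_1=0$. Hence, by Lemma~\ref{lem:rules}, the algorithm computes
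\[
(y_{r_1},\dots,y_{r_N})=F\big(y_{0,1},(\xi_I)_{I\in\T}\big)
\]
for a deterministic linear map $F$, where $\xi_I$ is the noise added at the cut of $I$. The arguments of $F$ are independent.

Now take a Brownian motion $W$, and let $R_I$ be its residual at the cut of $I$. Run the algorithm with $Y_{0,1}$ in place of $y_{0,1}$ and $R_I$ in place of $\xi_I$. Each step then turns true values of $Y$ into true values of $Y$. For left pieces this is the definition of $R_I$, and for right halves and concatenations it is Lemma~\ref{lem:chen}. Therefore
\[
(Y_{0,r_1},\dots,Y_{0,r_N})=F\big(Y_{0,1},(R_I)_{I\in\T}\big).
\]

By Lemmas~\ref{lem:kernel}, \ref{lem:res} and~\ref{lem:rules}, each new argument has the same law as the one it replaces. The new arguments are jointly Gaussian, so it only remains to show that they are pairwise uncorrelated.

Let $I\ne I'$ be in $\T$, with $|I|\le|I'|$. Either their interiors are disjoint, or $I'$ is internal and $I$ lies in one of its halves. In both cases, each entry of the integrand of $R_{I'}$ is a polynomial of degree less than $n$ on the interior of $I$. The same is true, for every $I\in\T$, of the integrand of $Y_{0,1}$. By Lemma~\ref{lem:res}, $R_I$ is uncorrelated with $R_{I'}$ and with $Y_{0,1}$.
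\end{proof}

\begin{remark}
The bridge formulae \cite[results 3.4--3.7]{JFK24} follow as by-products. Lemma~\ref{lem:res} shows that $R$ is independent of $Y_{s,u}$. So the law of $Y_{s,t}$ given $Y_{s,u}$ is $\N(M_\lambda Y_{s,u},h\Sigma_\lambda)$, and Lemma~\ref{lem:rules} puts this in the form stated there.
\end{remark}

\section{Discussion and open directions}

The argument extends to time integrals of any order. For arbitrary $n$, let $p$ list the first $n$ shifted Legendre polynomials, and set $Y_{s,u}=\int p_{s,u}\,dW$ and $D=\int_0^1pp^T$. Define $A_\lambda$ and $J$ by \eqref{eq:dilate}, and put $M_\lambda=\lambda DA_\lambda^TD^{-1}$. The matrix $A_{1/2}$ is triangular with nonzero diagonal, so \eqref{eq:chen} determines the right half at a midpoint. We may therefore take Lemma~\ref{lem:rules} as the definition of the update rules, with \eqref{eq:chen} as concatenation. The proofs of Lemmas~\ref{lem:chen} and~\ref{lem:res} and of Theorem~\ref{thm:main} then apply unchanged.

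Two limitations remain. The spacing hypothesis, which we used only to cut each leaf at most once, cannot be dropped for this algorithm \cite[Remark 4.3]{JFK24}. Also, space-space L\'evy area is not a Wiener integral of a deterministic function, so a tree that generates it would need a different idea.

\appendix

\section{Proof of Lemma~\ref{lem:rules}}\label{app}

\paragraph{Interpolation} We expand $\Sigma_\lambda=\lambda D-M_\lambda DM_\lambda^T$; the same subtraction is the last step of \cite[Appendix B.3]{JFK24}. For $n=3$, the last row of $M_\lambda$ is $(0,0,\lambda^3)$, so the last column of $\Sigma_\lambda$ is read off from \eqref{eq:transpose} as $(C_{13},C_{23},C_{33})^T$. The other entries are
\begin{align*}
(\Sigma_\lambda)_{11}&=\lambda\mu\big[1-3\lambda\mu-5\lambda\mu(\mu-\lambda)^2\big],\\
(\Sigma_\lambda)_{12}&=-\tfrac12\lambda^3\mu\big[1+5\mu(\mu-\lambda)\big],\\
(\Sigma_\lambda)_{22}&=\tfrac{\lambda}{12}\big[1-\lambda^3-15\lambda^3\mu^2\big].
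\end{align*}
These agree with \eqref{eq:int3}: use $(\mu-\lambda)^2=1-4\lambda\mu$ in the first and $(\lambda+\mu)^2=1$ in the other two.

For $n=2$, the last term in each square bracket is absent. Multiplied by $h$, the result is the covariance of \eqref{eq:int12}, because
\[
\delta^2=1-3\lambda\mu,\qquad \mu^2+3\lambda^4=\delta^2(1+\lambda+\lambda^2),\qquad \mu(1+\lambda+\lambda^2)=1-\lambda^3 .
\]
For $n=1$, we have $\Sigma_\lambda=\lambda-\lambda^2=\lambda\mu$, as required.

\paragraph{Midpoint} The left half in \eqref{eq:mid} is $M_{1/2}\,y_{s,u}+\xi$, with $\xi=(Z_1,\,Z_2-\frac12Z_1,\,Z_3-\frac12Z_2)^T$. For $n=1,2,3$ respectively, $\Cov(\xi)/h$ equals
\[
\frac14,\qquad
\begin{pmatrix}1/16&-1/32\\-1/32&7/192\end{pmatrix},\qquad
\begin{pmatrix}1/16&-1/32&0\\-1/32&13/768&-1/1536\\0&-1/1536&31/46080\end{pmatrix}.
\]
These are the values at $\lambda=\frac12$ of the matrices $\Sigma_\lambda$ just computed. Finally, substituting the two halves \eqref{eq:mid} into the right sides of \eqref{eq:concat} gives
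\[
W,\qquad
\big(\tfrac14H-\tfrac12Z_1\big)+\big(\tfrac34H+\tfrac12Z_1\big)=H,\qquad
\big(\tfrac1{16}K-\tfrac14Z_2\big)+\big(\tfrac{15}{16}K+\tfrac14Z_2\big)=K .
\]
So the right half solves \eqref{eq:concat}. It is the only solution, since that system is triangular in $(W'',H'',K'')$ with diagonal $1,\frac12,\frac14$. \qed

\end{document}
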